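# Finite Entangled State Sets of Partially Observable Probabilistic Automata Can Be Doubly Exponential, and No Larger

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chattopadhyay and Ray track a partially observable probabilistic automaton through its *entangled states*, and treat it as a perfectly observable plant when these are finitely many. We determine how large such a finite set can be, up to a logarithmic factor in the second exponent. We construct plants with $2m+4$ states, $m+3$ events and $m+1$ unobservable transitions whose entangled state set is finite and, for almost all probabilities of those transitions, has at least $2^{2^m}$ elements. The same holds for Bayesian beliefs. Conversely, if an $n$-state plant with arbitrary real probabilities has finitely many entangled states, or finitely many beliefs, then each of them is reached within $2^{O(n\log n)}$ observations. For two classes of plants that contain the example, the logarithmic gap in the cardinality is removed. All counts are of exactly distinct vectors, and rational instances of the example need exponentially many digits.

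**Index Terms:** Partial Observation; Probabilistic Automata; Belief States; Matrix Semigroups; Discrete Event Systems

## 1. Introduction & Motivation

A supervisor that misses some events must act on an estimate of the plant state. If the estimate records only which of the $n$ states are possible, it takes at most $2^n$ values. If it also records weights, it may take infinitely many. The case in between, where the weighted estimates happen to be finitely many, is attractive because the partially observed problem then becomes a finite, perfectly observed one. This paper asks how large that problem can be.

### 1.1 Entangled States

Chattopadhyay and Ray [1] model decision processes as probabilistic finite state automata (PFSA) with unobservable transitions. To avoid the subset construction they introduce a Petri net observer, and then a weighted version of it, the Fraction Net Observer. Its reachable markings form the entangled state set $Q_{\mathscr F}$.

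Their analysis starts with the case $\mathrm{Card}(Q_{\mathscr F})<\infty$, in which the markings are the states of a perfectly observable model [1, Remark 4.3 and Lemma 4.2]. They note that $Q_{\mathscr F}$ can be infinite, and they count its elements by simulation for two four-state plants. They give no bound for the finite case. We use their definitions, but none of their optimality claims.

### 1.2 Known Results Pertaining to Finite Orbits

The set $Q_{\mathscr F}$ is finite exactly when a certain monoid of nonnegative matrices is finite. For rational matrices, finiteness is decidable [2], [3]. In a finite monoid of $n\times n$ matrices:

- If the entries are nonnegative integers, every element is a product of at most $\lceil e^2n!\rceil-2$ generators, and $2^{n-2}$ can be necessary (Weber and Seidl [4]).
- If the entries are rational, $2^{O(n^2\log n)}$ factors suffice (Bumpus et al. [5]). This is the best bound we know of that allows fractional weights.
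- If the monoid is rational and irreducible, it has at most $3^{n^2}$ elements (Kiefer and Ryzhikov [6]).

Beliefs are normalized, so they can be finitely many even when the monoid is infinite. This is the setting of determinization of weighted automata. Over the rationals, determinizability is decidable [7], and a doubly exponential size bound is known [8].

The lower bounds known to us have the form $2^{\mathrm{poly}(n)}$. So do the upper bounds in familiar special cases, such as deterministic POMDPs [9] (see also [10]) and min-plus automata with the twins property over a fixed alphabet [11].

### 1.3 Contributions

We show that doubly exponential size does occur. We also prove the length bound $2^{O(n\log n)}$ for finite orbits of nonnegative *real* matrices, with or without normalization. For nonnegative matrices this improves the exponent in [5] by a factor of $n$. It extends the order of the bound in [4] from integers to probabilities, and from monoids to beliefs.

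**Table 1.** Bounds on $\log_2\log_2$ of the largest finite cardinality, for plants with $n$ states, at most $n$ events and $u$ unobservable transitions. The lower bounds are for even $n\ge6$.

| Set | Class of plants | Lower bound | Upper bound |
|---|---|---|---|
| Entangled states | All | $n/2-2$ | $O(n\log n)$ |
| Beliefs | All | $n/2-2$ | $O(n\log n)$ |
| Entangled states | No unobservable cycle, almost all probabilities | $u-1$, with $n=2u+2$ | $\min(u,2n)+O(\log n)$ |
| Beliefs | Finitely ambiguous | $n/2-2$ | $O(n)$ |

Section 2 fixes the definitions. Section 3 gives the example and its consequences for models and supervisors. Section 4 proves the general upper bound, and Section 5 sharpens it for the last two rows of Table 1. Section 6 concludes.

## 2. Preliminary Concepts & Related Work

### 2.1 The PFSA Model

**Definition 2.1 (Plant [1]).** A plant has a set $Q$ of $n\ge2$ states, a set $\Sigma$ of $k$ events, and a partial transition map $\delta:Q\times\Sigma\to Q$. The defined transitions have positive probabilities $\tilde\pi(q,\sigma)$ that sum to one at each state. Some transitions are designated unobservable, and their occurrence is not reported. In the terminating plant, all probabilities are multiplied by $1-\theta$, where $\theta\in(0,1)$.

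Supervision enters only in Corollary 3.2. Some observable transitions are controllable, and disabling one turns it into an observed self-loop with the same probability. A supervisor maps observed strings to sets of disabled events. Given a characteristic $\chi:Q\to[-1,1]$, its performance is the renormalized measure
$$\theta\sum_{i\ge0}(1-\theta)^i\,\mathbf E\,\chi(q_i),$$
where $q_i$ is the state after $i$ events.

### 2.2 Entangled States & Beliefs

**Notation 2.1.** Vectors are rows, and $\mathbf 1_q$ is the unit vector of state $q$. Let $P(q,q')$ be the total probability of the unobservable transitions from $q$ to $q'$, and put
$$F=[\mathbb I-(1-\theta)P]^{-1}.$$
We allow $\theta=0$ when this inverse exists. Let $D^\sigma$ be the 0–1 matrix of the observable $\sigma$-transitions, and let $O^\sigma(q,q')=\tilde\pi(q,\sigma)D^\sigma(q,q')$. Put
$$\Gamma^\sigma=D^\sigma F,\qquad H^\sigma=FO^\sigma .$$
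A string as superscript denotes the corresponding product. We write $M[A,B]$ for a submatrix, and $M[B]=M[B,B]$.

**Definition 2.2 (Entangled State Set [1]).** $Q_{\mathscr F}$ is the set of nonzero vectors $\mathbf 1_q\Gamma^\omega$ with $q\in Q$ and $\omega\in\Sigma^*$.

These markings ignore the probabilities of the observed events, so in general they are not posterior distributions. We treat posteriors as well.

**Definition 2.3 (Beliefs).** The beliefs from $q_0$ are the nonzero vectors $\mathbf 1_{q_0}H^\omega$, normalized to sum one. Each is the conditional distribution of the state just after $\omega$ has been observed.

### 2.3 Classical Facts

We use three standard results.

1. A positive eigenvector of a nonnegative matrix belongs to its spectral radius [12].
2. (Perron [12].) The spectral radius of a positive matrix is an algebraically simple eigenvalue with a positive eigenvector. All other eigenvalues have smaller modulus.
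3. (Levitzki [13].) In a semigroup of nilpotent operators on a $d$-dimensional space, every product of $d$ elements is zero.

## 3. A Plant with Doubly Exponentially Many Entangled States

### 3.1 The Construction

**Definition 3.1.** For $m\ge1$, the plant $G_m$ has a source $o$, an auxiliary state $o'$, registers $p_0,\dots,p_m$, gates $g_1,\dots,g_m$ and a sink $z$. Its initial state is $o$. Let $\varepsilon=1/(2m+6)$ and $\pi=(\pi_0,\dots,\pi_m)\in(0,\frac12)^{m+1}$. The transitions are exactly those in Table 2, and only those labelled $\eta$ are unobservable.

**Table 2.** Transitions of $G_m$, where $1\le l\le m$.

| Event | Transitions | Probability |
|---|---|---|
| $\eta$ | $o\to o'$ | $\pi_0$ |
| $\eta$ | $g_l\to p_l$ | $\pi_l$ |
| $c_0$ | $o\to o$; $\ o'\to p_0$; $\ p_j\to p_j$ for $j>0$ | $\varepsilon$ each |
| $c_l$ | $o\to o$; $\ p_j\to g_l$ for $j<l$; $\ p_j\to p_j$ for $j>l$ | $\varepsilon$ each |
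| $e$ | $q\to z$ for every state $q$ | the remainder |

The event $c_l$ is undefined at $p_l$, so observing it erases the old content of that register. This erasure keeps the set of markings finite.

Put $h_l=(1-\theta)\pi_l$. For $I\subseteq\{1,\dots,m\}$ let $h_I=\prod_{l\in I}h_l$. For a family $\mathcal F$ of such sets let
$$\mathrm{val}(\mathcal F)=\sum_{I\in\mathcal F}h_I .$$
With the convention $\max\emptyset=0$, let the events act on families as follows:

- $c_0$ inserts the set $\emptyset$.
- For $l\ge1$, $c_l$ deletes the sets with maximum $l$, and then adjoins $l$ to each set with maximum below $l$.

For a string $\omega$ over $c_0,\dots,c_m$, let $\mathcal F_\omega$ be the result of applying $\omega$ to the empty family. Let $\alpha_\omega=\mathbf 1_oF\Gamma^\omega$. This is an entangled state, since $\mathbf 1_oF=\mathbf 1_o\Gamma^{c_0}$.

**Lemma 3.1.** We have $\alpha_\omega(o)=1$, $\alpha_\omega(o')=h_0$, and
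$$\alpha_\omega(p_l)=h_0\sum_{I\in\mathcal F_\omega,\ \max I=l}h_I\qquad(0\le l\le m).\tag{1}$$
If $\omega$ ends in $c_l$ with $l\ge1$, then $\alpha_\omega(g_l)=\alpha_\omega(p_l)/h_l$. All other entries vanish.

*Proof.* Since $P^2=0$, multiplication by $F$ adds $h_0$ times the content of $o$ to $o'$, and $h_l$ times the content of $g_l$ to $p_l$. This gives the claim for the empty string.

Each $D^{c_l}$ preserves the content of $o$ and clears the old contents of $o'$ and the gates. Hence $\Gamma^{c_0}$ sets $p_0$ to $h_0$ and preserves the other registers. For $l\ge1$, $\Gamma^{c_l}$ moves the total content of $p_0,\dots,p_{l-1}$ to $g_l$, sets $p_l$ to $h_l$ times that total, and preserves the higher registers. These are the stated actions on families. ∎

**Lemma 3.2.** Every family $\mathcal G$ of subsets of $\{1,\dots,m\}$ equals $\mathcal F_\omega$ for some string $\omega=\omega(\mathcal G)$.

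*Proof.* We prove a stronger claim by induction on $l$. For every family $\mathcal G$ of subsets of $\{1,\dots,l\}$, there is a string $\omega_l(\mathcal G)$ that turns any family $\mathcal F$ containing no subset of $\{1,\dots,l\}$ into $\mathcal F\cup\mathcal G$.

For $l=0$, take the empty string or $c_0$. For $l\ge1$, put
$$\mathcal G_1=\{I\setminus\{l\}:l\in I\in\mathcal G\},\qquad \mathcal G_0=\{I\in\mathcal G:l\notin I\},$$
and take $\omega_{l-1}(\mathcal G_1)\,c_l\,\omega_{l-1}(\mathcal G_0)$. The first part inserts $\mathcal G_1$. The event $c_l$ adjoins $l$ to its members and leaves no subset of $\{1,\dots,l-1\}$. The last part inserts $\mathcal G_0$. ∎

This doubling schedule is the familiar one for pebbling a binary tree, and exponentially long products already occur in [4]. The role of the weights $h_l$ is to make the final marking remember the choice made at every leaf.

### 3.2 An Illustrative Example

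For $m=2$, the string $c_0c_1c_0c_2c_0c_1$ acts as follows.

| Event | Family | $(p_0,p_1,p_2)/h_0$ |
|---|---|---|
| $c_0$ | $\{\emptyset\}$ | $(1,0,0)$ |
| $c_1$ | $\{\{1\}\}$ | $(0,h_1,0)$ |
| $c_0$ | $\{\emptyset,\{1\}\}$ | $(1,h_1,0)$ |
| $c_2$ | $\{\{2\},\{1,2\}\}$ | $(0,0,h_2+h_1h_2)$ |
| $c_0$ | $\{\emptyset,\{2\},\{1,2\}\}$ | $(1,0,h_2+h_1h_2)$ |
| $c_1$ | $\{\{1\},\{2\},\{1,2\}\}$ | $(0,h_1,h_2+h_1h_2)$ |

### 3.3 The Lower Bound

Fix $\theta\in[0,1)$. Call $\pi$ *separating* if $\mathrm{val}$ is injective on families. Distinct families give distinct polynomials in $\pi$. The separating vectors therefore form an open set of full measure, which contains rational points.

**Proposition 3.1 (Lower Bound).** For every $\pi$, the plant $G_m$ has finitely many entangled states and finitely many beliefs. If $\pi$ is separating, it has at least $2^{2^m}$ pairwise nonproportional entangled states and at least $2^{2^m}$ beliefs.

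*Proof.* First consider strings over $c_0,\dots,c_m$. By Lemma 3.1, $\alpha_\omega$ is determined by $\mathcal F_\omega$ and the last event. So finitely many markings arise from $o$. From any other pure state the source stays empty and at most one register is nonzero. Its content is multiplied by $h_l$ only when it moves up to $p_l$, so again finitely many markings arise.

The event $e$ moves the sum of all entries to $z$, where it stays. Hence $Q_{\mathscr F}$ is finite.

For strings over $c_0,\dots,c_m$ we have
$$\mathbf 1_oH^\omega=\varepsilon^{|\omega|}\alpha_\omega F^{-1}.\tag{2}$$
After $e$, the belief is $\mathbf 1_z$. So the beliefs are finitely many too.

Finally,
$$\frac{\sum_l\alpha_\omega(p_l)}{\alpha_\omega(o)}=h_0\,\mathrm{val}(\mathcal F_\omega).$$
For separating $\pi$ this ratio takes $2^{2^m}$ values, by Lemma 3.2. By (2), nonproportional vectors $\alpha_\omega$ give distinct beliefs. ∎

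### 3.4 Consequences for Models & Supervisors

The next two results show that no other choice of finite-state observer avoids this size.

**Corollary 3.1.** Let $\theta=0$ and let $\pi$ be separating. Some perfectly observable PFSA generates the same distribution of observed strings as $G_m$. Every such PFSA has at least $2^{2^m-1}$ states.

*Proof.* The finitely many beliefs are the states of one such PFSA.

Let $\omega$ be a string over $c_0,\dots,c_m$ that ends in $c_0$, and put $Z=1+h_0\mathrm{val}(\mathcal F_\omega)$. The belief gives mass $1/Z$ to $o$ and mass $\alpha_\omega(p_l)/Z$ to $p_l$, where $\alpha_\omega(p_0)=h_0$. For $l\ge1$, the next observation is $c_l$ with probability $\varepsilon(1-\alpha_\omega(p_l)/Z)$. The sum of these probabilities over $l\ge1$ is
$$\varepsilon\Big(m-1+\frac{1+h_0}{Z}\Big),$$
which determines $\mathcal F_\omega$.

All $2^{2^m-1}$ families containing $\emptyset$ arise in this way. In a perfectly observable PFSA, the observed string determines the state, and the state determines the distribution of the next event. These families therefore need distinct states. ∎

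**Corollary 3.2.** For every $m\ge1$ and $\theta\in(0,1)$, some plant with $2m+7$ states and two controllable transitions has the following property. From its initial state, an exactly optimal finite-state supervisor exists, and every such supervisor has at least $2^{2^m-1}$ states.

*Proof.* Take $G_m$ with separating $\pi$, and add states $p_*,z_+,z_-$. Add the following observable transitions, each of probability $\varepsilon$:

- a self-loop at $p_*$ for every $c_l$;
- an event $a$ with $o\to o$ and $p_j\to p_*$ for $0\le j\le m$;
- an event $b$ with $p_*\to z_+$ and $p_j\to z_-$ for $0\le j\le m$.

The event $e$ again takes the remaining probability, except at $z_\pm$. There the only event is a controllable event $f$ leading to $z$. Put $\chi(z_\pm)=\pm1$, and $\chi=0$ elsewhere.

The event $a$ overwrites $p_*$ with $h_0$ times the value of the current family, and empties that family. Suppose $b$ is observed when the stored family is $\mathcal F$ and the current family is $\mathcal G$. If the supervisor then disables $f$ exactly $d\le\infty$ times before enabling it, this history contributes
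$$w\,\big(\mathrm{val}(\mathcal F)-\mathrm{val}(\mathcal G)\big)\sum_{i=0}^d(1-\theta)^i$$
to the measure. Here $w>0$ does not depend on the supervisor.

So a supervisor is optimal exactly when it chooses $d=\infty$ for every positive difference and $d=0$ for every negative one. Tracking the pair $(\mathcal F,\mathcal G)$ achieves this with finitely many states.

Now list the families as $\mathcal F_1,\mathcal F_2,\dots$ by increasing value, and let $i<j$ be odd. After the continuation $\omega(\mathcal F_{i+1})b$, the prefix $\omega(\mathcal F_i)a$ requires enabling $f$, while the prefix $\omega(\mathcal F_j)a$ requires disabling it. The two prefixes must lead to different supervisor states. ∎

**Corollary 3.3.** For $m=2^d-1$ with $d\ge2$, Proposition 3.1 also holds for a plant with four events and $O(m\log m)$ states.

*Proof.* Replace $c_l$ by the $d$ binary digits of $l$, most significant first. For a state $q$ and a digit string $v$ with $0<|v|<d$, form the partial map $v'\mapsto\delta(q,c_{vv'})$ on strings of length $d-|v|$. Add the distinct nonempty maps as new states. Each digit extends $v$, and the last digit evaluates the map. Give every defined digit transition probability $1/4$, keep $\eta$, and give the remainder to $e$.

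Consider $q=p_j$. If $v$ is below the corresponding prefix of $j$, the map is constantly $p_j$. If it is above, the map is $v'\mapsto g_{vv'}$, which does not depend on $j$. Equality gives one map for each length. The states $o$ and $o'$ contribute $O(d)$ maps, so there are $O(md)$ states in all.

No new state has an unobservable transition, so a complete block of digits acts as $\Gamma^{c_l}$. Incomplete blocks have bounded length and preserve finiteness. Equation (2) holds with $4^{-d}$ in place of $\varepsilon$. ∎

## 4. The Upper Bound for Arbitrary Plants

We show that every sufficiently long string has a factor whose deletion leaves the resulting belief unchanged.

A usual way to find such a factor is to look for consecutive factors with the same idempotent zero pattern. That can require length $2^{\Omega(n^2)}$ [14]. We ask instead for uniformity of the diagonal blocks alone, and let finiteness control the other entries.

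### 4.1 Uniform Factors

**Definition 4.1.** Nonnegative square matrices $N_1,\dots,N_\kappa$ indexed by $A$ are *uniform* if there is an ordered partition $(B_1,\dots,B_c)$ of $A$ such that:

1. every $N_i$ is block upper triangular;
2. for each $j$, the blocks $N_1[B_j],\dots,N_\kappa[B_j]$ are either all zero or all entrywise positive.

**Lemma 4.1.** Let $\kappa\ge1$ and $\gamma=13\kappa^2n^2$. Let $K_1,\dots,K_\ell$ be nonnegative square matrices indexed by a nonempty set $A$ with $|A|\le n$, and write $K(s,t)=K_{s+1}\cdots K_t$. If $\ell+1\ge n!\,\gamma^{3n}$, then there are times $t_0<\dots<t_\kappa$ for which the matrices $K(t_{i-1},t_i)$ are uniform.

*Proof.* A *frame* consists of a nonempty set $T\subseteq\{0,\dots,\ell\}$ and an ordered partition $(B_1,\dots,B_c)$ of $A$, such that $K(s,t)$ is block upper triangular for all $s\le t$ in $T$. Diagonal blocks then multiply along $T$.

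Call a block $B$ *live* if $K(\min T,\max T)[B]\ne0$. A live block stays live when $T$ is replaced by a nonempty subset. If a frame has $a$ live blocks, give it the weight
$$\frac{|T|\,\gamma^{2c+a}}{|B_1|!\cdots|B_c|!}.$$

Fix a frame of maximum weight. The frame with all times and one block has weight at least $\gamma^{3n+2}$. Since $2c+a\le3n$, it follows that $|T|\ge\gamma^2$. Maximality has two further consequences.

**Claim 1.** *If $B$ is not live and $K(s,t)[B]\ne0$ for some $s<t$ in $T$, then $|T\cap[s,t]|\le|T|/\gamma$.*

Indeed, restricting to $T\cap[s,t]$ increases $a$.

**Claim 2.** *Let $B$ be a block and $T'\subseteq T$. For $t\in T'$, let $Z_t$ be a nonempty proper subset of $B$. Suppose that $K(s,t)[Z_s,B\setminus Z_t]=0$ for all $s<t$ in $T'$. Then $|T'|\le n|T|/\gamma$.*

Let $T_Z=\{t\in T':Z_t=Z\}$. If $T_Z$ is nonempty, it forms a frame with the partition in which $B$ is replaced by $(B\setminus Z,Z)$. This raises $c$ by one and lowers $a$ by at most one. Maximality gives
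$$|T_Z|\le\frac{|T|}{\gamma}\binom{|B|}{|Z|}^{-1}.$$
The sum of the inverse binomial coefficients over all nonempty proper $Z$ is $|B|-1$. This proves Claim 2.

Now cut $T$ into consecutive groups $T_0,\dots,T_{2\kappa}$, each of size at least
$$\lfloor|T|/(2\kappa+1)\rfloor\ge|T|/(6\kappa).$$
Pick $s_i\in T_{2i-1}$ for $1\le i\le\kappa$. For each live block $B$, choose states $q_t\in B$, for $t\in T$, such that the $(q_s,q_t)$ entry of $K(s,t)$ is positive whenever $s\le t$.

For each such $B$ and each $i$, consider the following sets, with $t\in T$:
$$Z_t^+=\{q\in B:K(s_i,t)(q_{s_i},q)>0\}\qquad(t>s_i),$$
$$Z_t^-=\{q\in B:K(t,s_i)(q,q_{s_i})=0\}\qquad(t<s_i).$$
Both sequences satisfy the vanishing condition of Claim 2. Moreover $q_t\in Z_t^+$ and $q_t\notin Z_t^-$.

Call $t$ *bad* if $Z_t^+\ne B$ or $Z_t^-\ne\emptyset$ for some $B$ and $i$. By Claim 2, the number of bad times is at most
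$$2\kappa n\cdot\frac{n|T|}{\gamma}=\frac{2|T|}{13\kappa}<\frac{|T|}{6\kappa}.$$
So each group $T_{2i}$ contains a time $t_i$ that is not bad.

If $B$ is live, every state of $B$ at time $t_{i-1}$ leads to $q_{s_i}$, which leads to every state of $B$ at time $t_i$. Thus $K(t_{i-1},t_i)[B]$ is positive. If $B$ is not live, this block is zero by Claim 1, because $[t_{i-1},t_i]$ contains $T_{2i-1}$. ∎

### 4.2 Deletion of a Factor

Exterior powers, and the comparison of products of equal rank, are also used in [5]. Positivity lets us use only exterior squares, which keeps the number of factors polynomial.

**Lemma 4.2.** Let $N_1,\dots,N_{2n^2+1}$ be uniform matrices of order at most $n$, and let $\mathcal S$ be the semigroup they generate. Suppose that the vectors $yW$, for $W\in\mathcal S\cup\{\mathbb I\}$, are all positive and lie on finitely many rays. Put
$$U=N_1\cdots N_{n^2},\qquad N=N_{n^2+1},\qquad R=N_{n^2+2}\cdots N_{2n^2+1}.$$
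Then $yUNR$ is a positive multiple of $yUR$.

*Proof.* Let $V$ be the span of the orbit of $y$. It is invariant under $\mathcal S$.

**Step 1: Eigenvalues.** Fix $W\in\mathcal S$, with spectral radius $\rho$. Some power $W^p$ acts idempotently on the finite set of rays. For each orbit vector $v$, the vector $vW^p$ is then a positive eigenvector of $W^p$ with a positive eigenvalue. That eigenvalue must be $\rho^p$. Hence
$$W^{2p}=\rho^pW^p\quad\text{on }V.$$
So every nonzero eigenvalue of $W$ on $V$ is semisimple and has modulus $\rho$.

**Step 2: Their number does not depend on $W$.** Let $V^j$ consist of the vectors of $V$ that vanish on $B_1,\dots,B_{j-1}$. These subspaces are invariant. Restriction to $B_j$ identifies $V^j/V^{j+1}$ with a subspace $V_j\subseteq\mathbb R^{B_j}$, on which $W$ acts by $W[B_j]$.

Put $r_j=1$ if the $j$th diagonal blocks are positive and $V_j$ contains a nonzero nonnegative vector. Otherwise put $r_j=0$. This definition does not involve $W$. We claim that $W$ has exactly $r_j$ nonzero eigenvalues on $V_j$, counted with multiplicity.

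This is clear if $W[B_j]=0$. Otherwise $W[B_j]$ is positive and has spectral radius at most $\rho$. By Step 1 and Perron's theorem, the only possible nonzero eigenvalue on $V_j$ is $\rho$, with multiplicity one. If it occurs, then $V_j$ contains the positive Perron vector, so $r_j=1$. Conversely, no power of a positive matrix annihilates a nonzero nonnegative vector, so it occurs when $r_j=1$.

Let $r=\sum_jr_j$. On $V$, each $W\in\mathcal S$ is thus the direct sum of a nilpotent map and $\rho$ times an identity of dimension $r$. In particular its rank on $V$ is at least $r$. If that rank equals $r$, then $W/\rho$ is a projection of $V$.

**Step 3: Products of $n^2$ generators have rank $r$.** Let $d_j=\dim V_j$. If $r_j=0$, every element of $\mathcal S$ is nilpotent on $V_j$. If $r_j=1$, every element is nilpotent on $\bigwedge^2V_j$, whose dimension is $\binom{d_j}2$. In both cases, Levitzki's theorem shows that every product of $d_j^2$ generators has rank at most $r_j$ on $V_j$.

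Since $\sum_jd_j^2\le n^2$, any product of $n^2$ generators begins with $W_1\cdots W_c$, where $W_j$ is a product of $d_j^2$ generators. The map $W_j$ sends a subspace of codimension at most $r_j$ in $V^j$ into $V^{j+1}$. By downward induction, $W_j\cdots W_c$ has rank at most $r_j+\dots+r_c$ on $V^j$. The case $j=1$ proves the assertion.

**Step 4: Deletion.** By Steps 2 and 3, the maps $U$, $R$, $UR$ and $UNR$ all have rank $r$ on $V$. Hence $UR$ and $UNR$ both have the kernel of $U$ and the image of $R$. By Step 2 each is a positive multiple of a projection. A projection is determined by its kernel and image, so the two maps are positive multiples of each other on $V$. ∎

### 4.3 The Length Bound

Put $L(n)=(2n)^{22n}$.

**Proposition 4.1 (Upper Bound).** Let $M^\sigma$, for $\sigma\in\Sigma$, be nonnegative real $n\times n$ matrices, and let $x$ be a nonnegative vector.

1. If the nonzero vectors $xM^\omega$ lie on finitely many rays, each of these rays is reached by a string of length less than $L(n)$.
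2. If the vectors $xM^\omega$ are finitely many, each is reached by a string of length less than $L(n+1)$.

*Proof.* Let $\omega$ be a shortest string reaching a given ray, and suppose that $|\omega|\ge L(n)$. Let $x_t$ be the vector after $t$ letters.

Take $\kappa=2n^2+1$, so that $\gamma\le117n^6$. Since $117^3<2^{21}$, we have $L(n)\ge2^nn!\,\gamma^{3n}$. Thus at least $n!\,\gamma^{3n}$ of the vectors $x_t$ have the same support $A$.

Each factor of $\omega$ between two consecutive such times sends every nonnegative vector with support $A$ to a vector with support $A$. Apply Lemma 4.1 to the $A\times A$ submatrices of these factors. We obtain $\kappa$ consecutive nonempty factors of $\omega$ whose submatrices $N_1,\dots,N_\kappa$ are uniform.

Let $y$ be the restriction to $A$ of the vector reached just before these factors. For every product $W$ of the $N_i$, the vector $yW$ is positive, and its extension by zeros lies in the orbit of $x$. So Lemma 4.2 applies. Deleting the middle factor preserves the final ray, which contradicts the choice of $\omega$.

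For part 2, apply part 1 to the vector $(x,1)$ and the matrices $M^\sigma\oplus(1)$. ∎

**Corollary 4.1.** For every plant with $n$ states and $k$ events:

1. If $Q_{\mathscr F}$ is finite, then $\mathrm{Card}(Q_{\mathscr F})\le2^{2^{O(n\log n)}}$, independently of $k$.
2. If the beliefs from a state are finitely many, there are at most $(k+1)^{L(n)}$ of them.

*Proof.* Count the strings allowed by Proposition 4.1. For part 1, there are $n$ initial markings and at most $(n+1)^n$ distinct matrices $D^\sigma F$. ∎

**Remark 4.1.** Part 2 holds, with the same proof, for any hidden Markov model. It also holds for any finite POMDP, with $k$ the number of action–observation pairs.

**Corollary 4.2.** Every element of a finite monoid of nonnegative real $n\times n$ matrices is a product of fewer than $L(n+1)$ members of any generating set. For each $n\ge3$, some $n-1$ nonnegative integer matrices of order $n$ generate a finite monoid with at least $2^{2^{n-2}}$ elements.

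*Proof.* Choose a positive $x$ outside the left kernels of the finitely many nonzero differences of monoid elements. Then $xM$ determines $M$, and Proposition 4.1 applies.

For the example, use coordinates $o,p_0,\dots,p_m$ with $m=n-2$. Let $c_0$ overwrite $p_0$ with the content of $o$. For $l\ge1$, let $c_l$ overwrite $p_l$ with $2^{2^{l-1}}$ times the total of the lower registers, and clear those registers. Other coordinates are unchanged.

As in Proposition 3.1, every unit vector has a finite orbit, so the monoid is finite. Equation (1) holds with $h_0=1$ and $h_l=2^{2^{l-1}}$. The numbers $h_I$ are then distinct powers of two, so $\mathrm{val}$ is injective. Lemma 3.2 gives the count. ∎

## 5. Matching Upper Bounds for Two Classes of Plants

### 5.1 Almost All Probabilities

**Proposition 5.1.** Fix $\theta$ and a transition graph with $n$ states, $u$ unobservable transitions, and no cycle made only of unobservable transitions. For almost all values of the $u$ unobservable probabilities, either $Q_{\mathscr F}$ is infinite or
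$$\log_2\mathrm{Card}(Q_{\mathscr F})\le O(n^3\log n)\cdot\min(2^u,4^n).$$
If no unobservable transition lies on any cycle, this holds for all values.

*Proof.* **Case 1: Some unobservable transition lies on a cycle.** Start this cycle at an observable transition, and let $\omega$ be its observed string. The trace of $\Gamma^\omega$ is a polynomial in the unobservable probabilities with nonnegative coefficients. The cycle makes it nonconstant.

If $Q_{\mathscr F}$ is finite, then $\Gamma^\omega$ has finitely many powers. Its eigenvalues are then zero or roots of unity, so its trace lies in a fixed countable set. This happens only on a null set of probabilities.

**Case 2: No unobservable transition lies on a cycle.** Suppose $Q_{\mathscr F}$ is finite. Merge parallel unobservable transitions, and give the resulting edges their weights in $(1-\theta)P$.

Each such edge leaves a strongly connected component. The set $E$ of these edges on any one path therefore has fewer than $n$ members, each used once, and they are linearly ordered by reachability. In particular, $E$ is determined by its set of tails and its set of heads. So at most $\mu=\min(2^u,4^n)$ sets $E$ occur.

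By Proposition 4.1, each entangled state is reached by a string of length below $L=L(n+1)$. Each of its entries has the form $\sum_Ea_Eh_E$, where $h_E$ is the product of the edge weights and $a_E$ counts paths. Given the initial state, the string and $E$, a path is determined by the number of observations preceding each edge of $E$. Thus $a_E\le L^n$, and
$$\mathrm{Card}(Q_{\mathscr F})\le(L^n+1)^{n\mu}.\qquad∎$$

The plant $G_m$ falls under Case 2, with $u=m+1$. For separating $\pi$ it has $\log_2\mathrm{Card}(Q_{\mathscr F})\ge2^{u-1}$. So the base 2 in the dependence on $u$ is exact.

**Remark 5.1.** In Case 2, suppose the weights are rational with common denominator $\Delta$. Every entry is then a multiple of $\Delta^{-n}$ and is at most $\mu L^n$. This gives
$$\log_2\mathrm{Card}(Q_{\mathscr F})=O(n^2\log\Delta+n^3\log n).$$
Separating rational weights for $G_m$ therefore need exponentially many digits. Proposition 3.1 is a lower bound in the number of states, not in the binary length of a rational input.

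### 5.2 Finitely Ambiguous Plants

**Definition 5.1.** A plant with initial state $q_0$ is *finitely ambiguous* if the number of sequences $q_1,\dots,q_\ell$ with $\prod_tH^{\sigma_t}(q_{t-1},q_t)>0$ is bounded over all strings $\sigma_1\cdots\sigma_\ell$.

The plant $G_m$ is finitely ambiguous. Indeed, setting every $h_l$ to 1 in Lemma 3.1 counts paths, and no branching occurs after $e$. The next proof adapts the permutation argument of Weber and Seidl [4] to normalized vectors.

**Proposition 5.2.** A finitely ambiguous plant with finitely many beliefs has at most $\big(3^nn!(k+1)\big)^{3^n}$ of them.

*Proof.* Take an observed string of positive probability, and let $x_t$ be the unnormalized belief after $t$ letters. Let $A_t$ be its support. Let $C_t\subseteq A_t$ consist of the states from which the rest of the string is possible. Then $x_{t+1}|_{C_{t+1}}$ depends only on $x_t|_{C_t}$, and $C_t=A_t$ at the end. There are at most $3^n$ pairs $(A_t,C_t)$.

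For a pair $(A,C)$ that occurs, call a string $v$ a *loop* if:

- $H^v$ takes support $A$ to support $A$;
- $H^v[A\setminus C,C]=0$;
- $N=H^v[C]$ has no zero row.

Such an $N$ has no zero column either. A factor between two occurrences of $(A,C)$ is a loop. Loops can be concatenated, and their matrices multiply.

If a row of $N$ had two positive entries, the number of paths ending in $C$ would grow with every repetition of $v$. This contradicts finite ambiguity. So $N$ is a permutation matrix with positive weights.

A diagonal loop matrix must be scalar, since otherwise its powers produce infinitely many beliefs. Suppose loop matrices $N,N'$ at the same pair have the same permutation, of order $p$. Then $N^p$ and $N'N^{p-1}$ are both scalar, so $N'$ is proportional to $N$.

Now parse the string. Jump to the last occurrence of the current pair, read one letter, and repeat. There are at most $3^n$ rounds. In each round, record the pair, the permutation of the loop, and the next letter or an end mark. This record determines the final belief, and the number of records is at most the stated bound. ∎

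## 6. Summary, Conclusions & Future Work

Finiteness of the entangled state set does not give a perfectly observable model of manageable size. For the plants constructed here, every equivalent perfectly observable model is doubly exponential in the number of plant states, and so is every exactly optimal finite-state supervisor. The $n$-dimensional recursion of the Fraction Net Observer can therefore be doubly exponentially more compact than its state graph, measured in states.

Proposition 4.1 shows that doubly exponential size is also the limit. For plants without unobservable cycles and almost all probabilities, the extremal value of $\log_2\log_2\mathrm{Card}(Q_{\mathscr F})$ is $\Theta(n)$.

### 6.1 Future Work

The following questions remain open.

1. For arbitrary plants, the second exponent lies between $\Omega(n)$ and $O(n\log n)$. With four events, the lower bound proved here is $\Omega(n/\log n)$. Neither gap is closed.
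2. The example uses real or very long rational probabilities. We do not know whether a finite belief set can be doubly exponential when all probabilities come from a fixed finite set of rationals.
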